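\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\begin{frontmatter}

\title{Limit distributions of iterated linear combinations of order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study an ordered weighted average, other than a single order statistic, applied recursively along a regular tree to independent inputs with a common log-concave law, such as the uniform one. The standard deviation of the output decays at a geometric rate $\lambda$ that does not depend on this law. Unless $\lambda$ equals both extreme weights, the standardized output converges to a universal law, which is normal only for the arithmetic mean. When $\lambda$ exceeds both extreme weights, the same limit is reached after any small contamination of the inputs with enough moments. In contrast, the midrange of many variables has a continuum of limit laws, and some nonsymmetric Choquet integral has no nondegenerate limit law for uniform inputs.
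\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider an aggregation function $h:\R^n\to\R$ and a probability law $\mu$. Put independent variables with law $\mu$ on the leaves of the $n$-ary tree of depth $k$, apply $h$ at every inner node, and call $Y_k$ the value at the root. The central limit problem for $h$ is to find the size and the limiting shape of the fluctuations of $Y_k$.

Laws of large numbers hold under weak assumptions \cite{LiRog99}. For smooth averaging functions the limit is normal \cite{WehWoo01,Gol04}, because the recursion becomes linear as $Y_k$ concentrates. For lattice polynomials the distribution function evolves by iteration of a polynomial, which gives the limit laws of the iterated median \cite{RouBas90} and of minimax trees \cite{AliDevNei05}.

Marichal and Kojadinovic \cite{MarKoj08} computed the law of $Y_1$, for uniform inputs, when $h$ is a linear combination of lattice polynomials, and in particular a discrete Choquet integral. They discussed large $n$ in \cite[\S 7]{KojMar09}, noting that in practice $n$ is small and fixed. Their class has three basic subfamilies: weighted sums, lattice polynomials, and linear combinations of order statistics. The methods above handle the iteration of the first two. They do not apply to
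\begin{equation}\label{eq:owa}
h(\mathbf{x})=\sum_{i=1}^n c_i\,x_{(i)}\qquad \Big(c_i\geqslant 0,\ \sum_i c_i=1,\ \max_i c_i<1\Big),
\end{equation}
where $x_{(1)}\leqslant\cdots\leqslant x_{(n)}$. This function, known as an {\em ordered weighted average}\/ \cite{Yag88}, is equally nonlinear at every scale. We know of no distributional limit theorem for it beyond the arithmetic mean. For the related min-sum recursions of statistical physics, non-normal scaling limits have been predicted and studied numerically \cite{DerGri89,MonGar08}.

We prove that for log-concave $\mu$ the standard deviation of $Y_k$ is $\lambda^{k+o(k)}$, where $\lambda\geqslant\max(c_1,c_n)$ depends only on $h$. Unless $\lambda=c_1=c_n$, the standardized variable converges to the unique log-concave solution with unit variance of
\begin{equation}\label{eq:fix}
h(Z_1,\ldots,Z_n)\stackrel{d}{=}\lambda Z,
\end{equation}
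where the $Z_i$ are independent copies of $Z$ (Theorem~\ref{thm:main}). If $\lambda>\max(c_1,c_n)$, the domain of attraction also contains a neighborhood of every log-concave law in a weighted total variation norm (Theorem~\ref{thm:open}). The rate can freeze at an extreme weight, and uniqueness can fail when $\lambda=c_1=c_n$ (Theorem~\ref{thm:freeze}). For nonsymmetric Choquet integrals there may be no limit law at all (Theorem~\ref{thm:osc}).

Our starting point is that (\ref{eq:owa}) preserves the dispersive order among log-concave laws. For sums this follows from Lewis and Thompson \cite{LewTho81} and is close to Efron's monotonicity theorem \cite{Efr65}. We then use the comparison method of nonlinear Perron--Frobenius theory \cite{LemNus12}. Laws with different tails are not comparable up to a constant factor, so most of the work lies in controlling the influence of the tails.

Section 2 establishes the order property and Section 3 the tail estimates. Section 4 contains the limit theorems, Section 5 the counterexamples, and Section 6 an application.

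We call a law {\em log-concave}\/ if it has a log-concave density. In Sections 2--4, $h$ is given by (\ref{eq:owa}), and $C,\delta$ are positive constants that depend only on $h$ and may change from line to line. The reflection $x\mapsto -x$ reverses the weights, so each statement on right tails has a counterpart for left tails.

\section{Ordered weighted averages and the dispersive order}

We first recall some facts. Linear images of log-concave laws on $\R^d$ are log-concave or degenerate \cite{Pre73}. If log-concave laws converge weakly to a log-concave law, their densities converge locally uniformly inside its support, and in $L^1$ with any polynomial weight \cite{CulSam10}. A law on $\R$ with density $f$ and distribution function $F$ is log-concave exactly when $I:=f\circ F^{-1}$ is positive and concave on $(0,1)$, and every such $I$ occurs \cite{Bob96}.

Let $T\mu$ be the law of $Y=h(X_1,\ldots,X_n)$ for a sample from $\mu$. The order statistics have density $n!\prod f(x_i)$ on a convex cone, so $T$ preserves log-concavity.

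Let $\xi$ have density $\frac12e^{-|t|}$ and let $Q$ be the increasing map such that $Q(\xi)$ has law $\mu$. We call $Q$ the {\em quantile map}\/ of $\mu$ and $q:=Q'$ its {\em profile}. With $p=\Pr[\xi\leqslant t]$,
\begin{equation}\label{eq:prof}
q(t)=\frac{e^{-|t|}}{2f(Q(t))}=\frac{\min(p,1-p)}{I(p)}.
\end{equation}
The profile determines $\mu$ up to translation, and the pointwise order of profiles is the {\em dispersive order}. The set $\CC$ of profiles of log-concave laws has the following properties, which come from the concavity of $I$.

\begin{enumerate}
\item[(P1)] $\CC$ is closed under maxima and positive multiples. Each $q\in\CC$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and $\log q$ is $2$-Lipschitz.

\item[(P2)] The set $\{q\in\CC: q(0)=1\}$ is compact for locally uniform convergence. The standard deviation is comparable to $q(0)$. If $q(0)=1$, then $f(x)\leqslant Ce^{-|x-Q(0)|/C}$.

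\item[(P3)] We have $q\geqslant q(\infty)\,q_{\exp}$, where $q_{\exp}$ is the profile of the standard exponential law, and $(\log f)'\geqslant -1/q(\infty)$. Moreover, $1/q(\infty)=\sup\{\theta:\E[e^{\theta X}]<\infty\}$.
\end{enumerate}

Since $h$ commutes with increasing affine maps, $T$ induces a continuous, positively homogeneous map of $\CC$, again denoted by $T$.

Recall that $U$ precedes $V$ in the {\em likelihood ratio order}\/ if
$$
\Pr[U\in A]\Pr[V\in B]\geqslant\Pr[U\in B]\Pr[V\in A]
$$
whenever $A$ lies to the left of $B$. This order is preserved by sums of independent log-concave variables \cite[\S 1.C]{ShaSha07}, and a log-concave variable precedes its positive translates. A pair of variables is {\em totally positive}\/ if the conditional law of one increases in this order with the value of the other. This property is symmetric in the two variables. Set
$$
P_i(x,y):=\Pr[X_{(i)}>x\mid Y=y].
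$$

\begin{lem}\label{lem:efron}
Let the sample have a log-concave density $f$.
\begin{enumerate}
\item[(i)] Each pair $(X_{(i)},Y)$ is totally positive. In particular, $P_i(x,y)$ is nondecreasing in $y$.
\item[(ii)] Let $f_0$ be an everywhere positive log-concave density and let $x_0\neq y_0$. There are $i$ and $\kappa>0$ such that $\partial_yP_i(x,y)\geqslant\kappa$ for $(x,y)$ near $(x_0,y_0)$ and $f$ near $f_0$.
\end{enumerate}
\end{lem}

\begin{pf*}{Proof.}
(i) We use induction on $n$, allowing arbitrary nonnegative weights. The case $n=1$ is clear. Given $X_{(i)}=x$, we have $Y=c_ix+U_x+V_x$ with $U_x,V_x$ independent. Here $U_x$ is a combination of the order statistics of a sample of size $i-1$, conditioned on its maximum being at most $x$. Likewise, $V_x$ comes from a sample of size $n-i$ conditioned on its minimum being at least $x$. Both are log-concave or zero. By the induction hypothesis, both increase with $x$ in the likelihood ratio order. Hence so does $c_ix+U_x+V_x$.

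(ii) By reflection, assume $x_0<y_0$. Take the smallest $i$ with $c_i>0$ and write $P=P_i$. Then $X_{(i)}<Y$ almost surely, so $P(y,y)=0$. Let $g$ be the density of $Y$. The function $N(x,y):=P(x,y)g(y)$ is log-concave in $y$.

For $f=f_0$, the density of $(X_{(i)},Y)$ is positive on $\{x<y\}$. So, in the range considered, $P$, $1-P$, and $N(y,y+1)$ are bounded below, while $g$ and $|(\log g)'|$ are bounded above. For small $\varepsilon>0$, choose $x'\in(x,y)$ with $P(x',y)=\varepsilon$. By (i), the ratio $(1-P(\cdot,y'))/(1-P(\cdot,y))$ is nondecreasing when $y'>y$. Therefore, with right derivatives,
\begin{eqnarray*}
\partial_yP(x,y)&\geqslant&(1-P(x,y))\,\partial_yP(x',y)\\
&\geqslant&(1-P(x,y))\,\varepsilon\,\Big[\log\frac{N(y,y+1)}{\varepsilon g(y)}-(\log g)'(y)\Big].
\end{eqnarray*}
The second line uses the log-concavity of $N(x',\cdot)$ and $N(x',y+1)\geqslant N(y,y+1)$. It remains to fix $\varepsilon$ small enough.\qed
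\end{pf*}

\begin{prop}\label{prop:order}
If $q,\tilde q\in\CC$ and $q\leqslant\tilde q$, then $Tq\leqslant T\tilde q$. If moreover $q\neq\tilde q$ and the law with profile $\tilde q$ has support $\R$, then $Tq<T\tilde q$ everywhere.
\end{prop}

\begin{pf*}{Proof.}
For $s\leqslant0$, let $q_s:=\max(q,e^s\tilde q)$ and $Q_s(t):=\int_0^tq_s$. Then $q_0=\tilde q$ and $q_s\to q$ as $s\to-\infty$. For almost every $s$ we have $\partial_sQ_s=u_s\circ Q_s$, where $u_s'$ is the indicator of the open set $O_s:=Q_s(\{e^s\tilde q>q\})$.

Put $X_i=Q_s(\xi_i)$ and $Y^s=h(X_1,\ldots,X_n)$, so that $\partial_sY^s=\sum_ic_iu_s(X_{(i)})$. By Lemma~\ref{lem:efron}(i), the function $w_s(y):=\E[\partial_sY^s\mid Y^s=y]$ satisfies
$$
w_s(y')-w_s(y)=\sum_ic_i\int_{O_s}\big(P_i(x,y')-P_i(x,y)\big)\,\mathrm{d}x\geqslant0\qquad(y<y').
$$
If $G_s$ is the distribution function of $Y^s$, then
$$
\int_0^pG_s^{-1}=\min\{\E[Y^s\mathbf{1}_A]:\Pr[A]=p\}.
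$$
This is locally Lipschitz in $s$. Its derivative is obtained almost everywhere by keeping the optimal event fixed, and equals $\int_0^pw_s\circ G_s^{-1}$. Hence, for $s'<s''$,
$$
G_{s''}^{-1}-G_{s'}^{-1}=\int_{s'}^{s''}w_s\circ G_s^{-1}\,\mathrm{d}s
$$
is a nondecreasing function. So $Tq_s$ increases with $s$, which gives the first claim.

For the second, fix $y_0$. For $s$ near $0$, the set $O_s$ contains a fixed interval around some $x_0\neq y_0$. By Lemma~\ref{lem:efron}(ii), the slope of $w_s$ is then bounded below by a positive constant near $y_0$. Thus $G_0^{-1}-G_{s'}^{-1}$ has a positive derivative at $G_0(y_0)$.\qed
\end{pf*}

\section{Tails and eigenprofiles}

Let $h_k$ be the function of $n^k$ variables computed by the tree, and set $\rho:=(\sum_ic_i^2)^{1/2}<1$.

\begin{lem}\label{lem:center}
For log-concave $\mu$ with profile $q$, we have $T^kq(0)\leqslant C\rho^kq(0)$, and $Y_k$ converges in $L^2$ to a constant $a(\mu)$ that is continuous in $\mu$. There is $L\geqslant1$, depending only on $h$, such that $a(\mu)=0$ implies
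$$
|Q(0)|\leqslant Cq(0)\qquad\mbox{and}\qquad Q(L)\geqslant\delta q(0).
$$
\end{lem}

\begin{pf*}{Proof.}
The function $h_k$ is $\rho^k$-Lipschitz for the Euclidean norm, and products of the law of $\xi$ satisfy the Poincar\'e inequality with constant $4$ \cite{BobLed97}. If the inputs are $\varphi(\xi_\ell)$ with $\varphi$ $1$-Lipschitz, then $Y_k$ has standard deviation at most $2\rho^k$, and so $|\E[Y_{k+1}]-\E[Y_k]|\leqslant2n\rho^k$. Thus $Y_k$ tends to a constant $a_\varphi$ with $|a_\varphi-\E[Y_k]|\leqslant C\rho^k$. The choice $\varphi=Q/q(0)$ gives everything but the last inequality.

Now take $\varphi(t)=(t-L+1)^+$. For fixed $k$, $\E[Y_k]\to0$ as $L\to\infty$, so $a_\varphi\leqslant\frac15$ for large $L$. By (P1), $Q\leqslant Q(L-1)+q(L-1)\varphi$, whence $0\leqslant Q(L-1)+\frac15q(L-1)$. Also by (P1), $Q(L)\geqslant Q(L-1)+\frac25q(L-1)$. So $Q(L)\geqslant\frac15q(L-1)\geqslant\delta q(0)$.\qed
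\end{pf*}

From now on, the law attached to a profile is {\em centered}\/ so that $a(\mu)=0$. The map $T$ preserves this centering. Let $q_k=T^kq_0$ have quantile map $Q_k$. For $t_1,\ldots,t_n\geqslant0$, the event that $\xi_i>t_i$ for all $i$ has probability $2^{-n}e^{-\sum t_i}$. Therefore
\begin{equation}\label{eq:basic}
Q_{k+1}(t_1+\cdots+t_n+n)\geqslant h\big(Q_k(t_1),\ldots,Q_k(t_n)\big).
\end{equation}
We draw three consequences.

First, taking all $t_i$ equal and iterating gives
$$
Q_{k+j}(n^j(L+2))\geqslant Q_k(L)\geqslant\delta\rho^{-j}q_{k+j}(0).
$$
Hence
\begin{equation}\label{eq:low}
\int_0^tq\geqslant\delta\,t^{\delta}q(0)\qquad(q\in T^k\CC,\ 1\leqslant t\leqslant2^k).
\end{equation}

Second, take $t_1=t\geqslant L$ and the other $t_i$ equal to $L$. With $C_0:=nL+n$, we get
\begin{equation}\label{eq:one}
Q_{k+1}(t+C_0)\geqslant c_nQ_k(t)+\delta q_k(0).
\end{equation}
In particular $Tq(\infty)\geqslant c_nq(\infty)$. By iteration,
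\begin{equation}\label{eq:sum}
Q_k(L+jC_0)\geqslant\delta\sum_{i=1}^jc_n^{i-1}q_{k-i}(0)\qquad(j\leqslant k).
\end{equation}

Third, let
$$
\gamma:=\max_{1\leqslant j\leqslant n}\frac{c_n+\cdots+c_{n-j+1}}{j}\geqslant c_n.
$$
For an optimal $j$, take $j$ of the $t_i$ equal to $t/j$ and the others equal to $L$. Since $Q_k$ is concave on $[0,\infty)$,
\begin{equation}\label{eq:many}
Q_{k+1}(t+C_0)\geqslant\gamma Q_k(t)-Cq_k(0)\qquad(t\geqslant nL).
\end{equation}
Summation by parts gives $h(\mathbf{x})\leqslant\gamma\sum_ix_i^+$. So if $\gamma=c_n$, then (P3) yields $Tq(\infty)=c_nq(\infty)$.

Define the {\em attractor}\/ $\A:=\bigcap_kT^k\CC$. By (P2), its elements are those that lie on a {\em complete orbit}\/ $(q_k)_{k\in\mathbb{Z}}$. Also, after the normalization $q(0)=1$, every neighborhood of $\A$ contains some $T^k\CC$.

We call the right side {\em frozen}\/ if $\gamma=c_n$ and $q(\infty)>0$ for some $q\in\A$, and {\em free}\/ otherwise. The same terms apply to the left side by reflection. If only one side is frozen, we assume that it is the right one.

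\begin{lem}\label{lem:up}
If the right side is free and $\gamma=c_n$, then
$$
\int_0^tq\leqslant Ct^{1-\delta}q(0)\qquad(q\in T^k\CC,\ 1\leqslant t\leqslant2^k).
$$
\end{lem}

\begin{pf*}{Proof.}
Let $\varepsilon>0$. The open sets $\{q:q(\tau)<\varepsilon q(0)\}$ increase with $\tau$ and cover $\A$. So one of them contains some $T^{k_0}\CC$. For any orbit, put $s_k:=c_n^{-k}q_k(0)$. For $k\geqslant\max(k_0,j)$, inequality (\ref{eq:sum}) gives
$$
\big(C+\tau+\varepsilon(L+jC_0)\big)\,s_k\geqslant\delta(s_{k-1}+\cdots+s_{k-j}).
$$
Choosing $\varepsilon$ small and then $j$ large, we obtain $s_k\geqslant2\min(s_{k-1},\ldots,s_{k-j})$. By (P2), the ratios $s_{k+1}/s_k$ are bounded below. Hence $s_k\geqslant\delta2^{k/j}s_0$ for all $k$ and all orbits.

Now choose $m$ with $n^m\leqslant t<n^{m+1}$ and write $q=T^mq_0$. The $n^m$ inputs satisfy $x_\ell^+\leqslant q_0(0)(C+\xi_\ell^+)$, and $h_m(\mathbf{x})\leqslant c_n^m\sum_\ell x_\ell^+$. Chernoff's bound then gives
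$$
Q(t)\leqslant Cc_n^mq_0(0)\,t\leqslant C2^{-m/j}q(0)\,t.\qed
$$
\end{pf*}

When $c_n>0$, we set, for $\mathbf{x}'\in\R^{n-1}$,
$$
R(\mathbf{x}'):=\sum_{i=1}^{n-1}\frac{c_i}{c_n}\,x'_{(i)},\qquad
\gamma':=\max_{1\leqslant j<n}\frac{c_{n-1}+\cdots+c_{n-j}}{j\,c_n}.
$$
Then $h(x,\mathbf{x}')=c_n(x+R(\mathbf{x}'))$ if $x\geqslant\max\mathbf{x}'$, and $R(\mathbf{x}')\leqslant\gamma'\sum_i(x_i')^+$.

\begin{prop}\label{prop:eigen}
There are $q_*\in\CC$ and $\lambda\geqslant\max(c_1,c_n)$ with $Tq_*=\lambda q_*$. The law with profile $q_*$ has support $\R$. The right side is frozen if and only if $\lambda=c_n$, and the left side if and only if $\lambda=c_1$. On a frozen side, $q_*$ has a positive limit.

If the right side is frozen, then $\gamma'<1$, and $q_*$ can be chosen so that
\begin{equation}\label{eq:minimal}
q_*(\infty)=1\qquad\mbox{and}\qquad q\geqslant q(\infty)\,q_*\quad(q\in\A).
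\end{equation}
\end{prop}

\begin{pf*}{Proof.}
Consider first any $q\in\CC$ with $Tq=\lambda q$. It lies in $\A$, and its law has full support by (\ref{eq:low}). As $Q$ grows at most linearly, (\ref{eq:sum}) shows that $\lambda\geqslant c_n$, and that $\lambda=c_n$ forces $q(\infty)>0$. By (\ref{eq:many}), $\lambda\geqslant\gamma$. So $\lambda=c_n$ implies that the right side is frozen.

If no side is frozen, we obtain $q_*$ from the Schauder--Tychonoff theorem, applied to the compact convex set of positive concave functions $I$ with $I(\frac12)=\frac12$.

Suppose that the right side is frozen. The map $S:=T/c_n$ preserves $q(\infty)$. By (P3), $Sq_{\exp}\geqslant q_{\exp}$, so $S^kq_{\exp}$ increases with $k$. Every $q\in\A$ has a preimage under $S^k$, so (P3) and Proposition~\ref{prop:order} give $q\geqslant q(\infty)S^kq_{\exp}$. Since $q(\infty)>0$ for some such $q$, the sequence $S^kq_{\exp}$ converges to a fixed point $q_*$ of $S$, and (\ref{eq:minimal}) holds. If the left side is frozen too, it gives an eigenprofile with eigenvalue $c_1$. The first paragraph then shows that $c_1=c_n$.

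Finally, let $Z$ have profile $q_*$, and let $\mathbf{Z}'$ consist of $n-1$ further copies. We have
$$
\Pr[Z>x]=n\Pr[Z>x-R(\mathbf{Z}'),\ Z>\max\mathbf{Z}'],
$$
and $\Pr[Z>x-u]/\Pr[Z>x]\to e^u$ as $x\to\infty$. Fatou's lemma gives $n\E[e^{R(\mathbf{Z}')}]\leqslant1$. By (P3), the density of $Z$ is at least $\delta e^{-x}$ on $[0,\infty)$. So $e^R$ is integrable for a standard exponential sample. For such a sample, the independence of the spacings makes $R$ a sum of independent exponential variables whose largest mean is $\gamma'$. Hence $\gamma'<1$.\qed
\end{pf*}

Let $W_t$ be the interval $[-t,t]$, extended to infinity on each frozen side. The next lemma says that a comparison on $W_t$ spreads to $W_{t+1}$ with a summable loss.

\begin{lem}\label{lem:local}
There are $t_0$ and a function $\varepsilon(t)=C\exp(-t^\delta)$ with the following property. Let $q,q'\in T^k\CC$ and $t_0\leqslant t\leqslant2^k$, where $q'$ is a multiple of $q_*$ if some side is frozen. Suppose that $q\leqslant q'$ on $W_t$ and $q\leqslant e^\theta q'$ on $\R$, with $0\leqslant\theta\leqslant\infty$. Then
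$$
Tq\leqslant e^{\varepsilon(t)\min(\theta,1)}\,Tq'\qquad\mbox{on }W_{t+1}.
$$
\end{lem}

\begin{pf*}{Proof.}
If both sides are frozen, this is Proposition~\ref{prop:order}. Otherwise, normalize $q'(0)=1$ and put $q_r:=\max(q',e^{-r}q)$. Then $q_0\geqslant q$, and $q_r\to q'$ as $r\to\theta$. By (P1), $q_r=q'$ on $W_\tau$, where $\tau:=t+r/4$. By summation over $r$, it suffices to prove that, for $0<\Delta\leqslant\frac12$,
\begin{equation}\label{eq:step}
\log\frac{Tq_r}{Tq_{r+\Delta}}\leqslant C\Delta\,e^{-r/8}\exp(-t^\delta)\qquad\mbox{on }W_{t+1}.
\end{equation}
Let $Q$ and $Q^T$ be the centered quantile maps of $q_{r+\Delta}$ and $Tq_{r+\Delta}$. Let $\tilde Q$ be the primitive of $q_r$ with $\tilde Q(0)=Q(0)$. Denote by $f,\tilde f$ the densities of $X=Q(\xi)$ and $\tilde X=\tilde Q(\xi)$, and by $g,\tilde g$ their images under $T$. For arguments up to $t$, the profile $q_{r+\Delta}$ inherits (\ref{eq:low}) from $q'$, and the bound of Lemma~\ref{lem:up} from $q+q'$.

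{\em Step 1.} If the right side is free, then
\begin{equation}\label{eq:gap}
Q^T(t)\geqslant c_nQ(t)+t^\delta.
\end{equation}
For $\gamma>c_n$, this follows from (\ref{eq:many}) and (\ref{eq:low}). For $\gamma=c_n$, Lemma~\ref{lem:up} gives $Q'(t/2)\leqslant C/D$, where $D$ is a small positive power of $t$. Use (\ref{eq:basic}) with $t_1=t-n(D+1)$ and the other $t_i$ equal to $D$. We get $Q^T(t)\geqslant c_nQ(t)-C+(1-c_n)Q(D)$, and (\ref{eq:low}) applies again.

{\em Step 2.} The densities $f$ and $\tilde f$ agree on $Q(W_\tau)$. Suppose that the right side is free and put $x_0:=Q(\tau)$. Since $f(Q(0))=\frac12$ and $x_0>Q(0)+1$, the density $f$ is nonincreasing beyond $x_0$. The map $\psi:=Q\circ\tilde Q^{-1}$ fixes $x_0$ and satisfies $e^{-\Delta}\leqslant\psi'\leqslant1$. So, beyond $x_0$, we have $\tilde f=\psi'\cdot f\circ\psi\geqslant e^{-\Delta}f$, and hence $|f-\tilde f|\leqslant\tilde f-f+2\Delta f$. For $z\geqslant0$ we obtain
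\begin{eqnarray*}
\int_{x_0+z}^\infty|f-\tilde f|&\leqslant&\Pr[e^{-\Delta}z<X-x_0\leqslant z]+2\Delta\Pr[X-x_0>z]\\
&\leqslant&6\Delta\Pr[X-x_0>z/4]\ \leqslant\ 3\Delta\,e^{-\tau-z/4}.
\end{eqnarray*}
The same bound holds on a free left side.

{\em Step 3.} Replacing $f$ by $\tilde f$ in one variable at a time gives
\begin{equation}\label{eq:tele}
g(y)-\tilde g(y)=\sum_{i=1}^n\int(f-\tilde f)(x)\,g_i(y\mid x)\,\mathrm{d}x.
\end{equation}
Here $g_i(\cdot\mid x)$ is the density of $h(x,\mathbf{X}')$, and the coordinates of $\mathbf{X}'$ are independent with densities $f$ or $\tilde f$.

Along every line of direction $(1,\ldots,1)$ in $\R^{n-1}$, the function $h(x,\cdot)$ has slope at least $1-\max_ic_i>0$. By (P2), the density of $\mathbf{X}'$ is at most $Ce^{-|\mathbf{x}'|/C}$. Also, $h(x,\mathbf{x}')=y$ forces $|\mathbf{x}'|\geqslant|y-h(x,\mathbf{0})|$. Integrating over these lines, we find
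$$
g_i(y\mid x)\leqslant Ce^{-|y-h(x,\mathbf{0})|/C}.
$$
Now $h(x,\mathbf{0})$ equals $c_nx$ for $x>0$ and $c_1x$ for $x<0$. By Step 2 and $|Q(\pm\tau)-Q(\pm t)|\leqslant r/4$,
\begin{equation}\label{eq:dens}
|g-\tilde g|(y)\leqslant C\Delta\,e^{-t-r/8}\big(e^{-|y-c_nQ(t)|/C}+e^{-|y-c_1Q(-t)|/C}\big).
\end{equation}

{\em Step 4.} Let $s\in W_{t+1}$ and $y=Q^T(s)$. We treat $s\geqslant0$, the other case being its reflection. Then $\int_y^\infty g=\frac12e^{-s}$ and $g(y)\geqslant\delta e^{-s}$. We claim that
\begin{equation}\label{eq:rel}
|g-\tilde g|(y)+\int_y^\infty|g-\tilde g|\leqslant C\Delta\,e^{-s-r/8}\exp(-t^\delta).
\end{equation}

If the right side is free, then $s\leqslant t+1$. Since $Q^T$ is $C$-Lipschitz, (\ref{eq:gap}) gives
$$
y-c_1Q(-t)\geqslant y-c_nQ(t)\geqslant t^\delta-C(t+1-s).
$$
The claim follows from (\ref{eq:dens}) on using $e^{-|z|/C}\leqslant e^{-z/C'}$ with a large constant $C'$.

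If the right side is frozen, (P3) gives $f(x+u)\geqslant e^{-Cu}f(x)$ for $u\geqslant0$, and likewise for $\tilde f$. Integration over the same lines yields
$$
g_i(y\mid x)\leqslant C\Pr[h(x,\mathbf{X}')\geqslant y].
$$
In this case $\tilde X\leqslant X$, and only values of $x$ below the median contribute to (\ref{eq:tele}). So the last probability is at most $2\int_y^\infty g$. The claim follows from $\int|f-\tilde f|\leqslant3\Delta e^{-\tau}$.

By (\ref{eq:rel}), both the density and the tail probability at $y$ change by a relative amount of at most $C\Delta e^{-r/8}\exp(-t^\delta)$. Together with (\ref{eq:prof}) and the Lipschitz bound in (P1), this gives (\ref{eq:step}).\qed
\end{pf*}

\section{Limit distributions}

Let $\lambda$ be as in Proposition~\ref{prop:eigen}. The centered law with profile $q_*$ solves (\ref{eq:fix}). We write $\sigma_k$ for the standard deviation of $Y_k$.

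\begin{thm}\label{thm:main}
Let $h$ be given by (\ref{eq:owa}). For every log-concave $\mu$ we have $\sigma_k^{1/k}\to\lambda$, and
$$
\max(c_1,c_n,n^{-1/2})\leqslant\lambda\leqslant\Big(\sum_ic_i^2\Big)^{1/2}.
$$
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] Unless $\lambda=c_1=c_n$, equation (\ref{eq:fix}) has exactly one log-concave solution $Z$ with unit variance, and $(Y_k-a(\mu))/\sigma_k\to Z$ in total variation, uniformly over all log-concave $\mu$.
\item[(ii)] If $c_i=c_{n+1-i}$ for all $i$, then (i) holds among symmetric log-concave laws even when $\lambda=c_1=c_n$.
\item[(iii)] If $\lambda>\max(c_1,c_n)$, then $\sigma_k/\lambda^k$ has a finite positive limit for every log-concave $\mu$. This condition holds if $\max(c_1,c_n)<n^{-1/2}$, and also if $c_1\leqslant c_2$ and $c_n\leqslant c_{n-1}$.
\item[(iv)] Equation (\ref{eq:fix}) has a nondegenerate normal solution only if $h$ is the arithmetic mean.
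\end{enumerate}
\end{thm}

\begin{pf*}{Proof.}
In this proof, $(q_k)$ is an orbit of $S:=T/\lambda$. Let $M_k(t)$ and $m_k(t)$ be the supremum and the infimum of $\log(q_k/q_*)$ over $W_t$, with $W_\infty=\R$. For fixed finite $t$, the difference $M_k(t)-\log q_k(0)$ is bounded. Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:M}
M_{k+1}(t+1)\leqslant M_k(t)+\varepsilon(t)\min\big(1,M_k(\infty)-M_k(t)\big).
\end{equation}
This holds for $t_0\leqslant t\leqslant2^k$ on a forward orbit, and for all $t\geqslant t_0$ on a complete orbit. If no side is frozen, we may exchange the two profiles in the lemma, so $-m_k$ also satisfies (\ref{eq:M}). Enlarge $t_0$ so that $\sum_{j\geqslant0}\varepsilon(t_0+j)\leqslant\frac12$.

{\em The rate.} By (\ref{eq:M}), $q_k(0)$ is bounded above along a forward orbit. If no side is frozen, it is also bounded away from zero. Otherwise, (\ref{eq:sum}) gives $q_k(0)\geqslant\delta q_0(0)/k$. So $\sigma_k^{1/k}\to\lambda$, and $\lambda\leqslant\rho$ by Lemma~\ref{lem:center}. For normal inputs, $Y_k$ is the mean of the $n^k$ inputs plus an independent variable. Hence $\lambda\geqslant n^{-1/2}$.

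(i) Here the left side is free. By compactness, it suffices to show that $\A$ consists of the multiples of $q_*$. This also gives uniqueness, since a log-concave solution of (\ref{eq:fix}) is centered and has its profile in $\A$. Let $(q_k)_{k\in\mathbb{Z}}$ be a complete orbit.

We first show that $q_k(0)$ is bounded away from $0$ and $\infty$. By (\ref{eq:M}),
\begin{equation}\label{eq:half}
M_{k+j}(t_0+j)\leqslant M_k(t_0)+\tfrac12,
\end{equation}
so $q_l(0)\leqslant Cq_k(0)$ for $l\geqslant k$. If no side is frozen, the reverse bound holds as well. If the right side is frozen, then $\beta:=q_k(\infty)$ does not depend on $k$, and (\ref{eq:sum}) gives $Q_k(L+jC_0)\geqslant\delta j\,q_k(0)$ for all $j$. Hence $\delta q_k(0)\leqslant\beta\leqslant q_k(0)$, as required.

Letting $k\to-\infty$ in (\ref{eq:half}), we see that $\sup_{l,t}q_l(t)/q_*(t)$ is finite. Rescale the orbit so that this supremum is $1$. Now (\ref{eq:M}) gives $M_{k+1}(t+1)\leqslant(1-\varepsilon(t))M_k(t)$, and therefore
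$$
M_{k+j}(t_0+j)\leqslant\tfrac12M_k(t_0)\leqslant0.
$$
Thus $\log(q_l(t)/q_*(t))\leqslant\frac12\liminf_{k\to-\infty}M_k(t_0)$ for all $l$ and $t$. Taking the supremum, we find that $M_k(t_0)\to0$ as $k\to-\infty$.

Let $\bar q\in\A$ be the limit of $q_{k_i}$ along some sequence $k_i\to-\infty$. Then $\bar q\leqslant q_*$. Choose $t_i\in W_{t_0}$ with $q_{k_i+1}(t_i)/q_*(t_i)\to1$. If $(t_i)$ has a finite limit point, then $S\bar q$ equals $q_*$ there. Otherwise the right side is frozen and $t_i\to\infty$. Then $S\bar q(\infty)\geqslant1$ by (P1), and $S\bar q\geqslant q_*$ by (\ref{eq:minimal}). In both cases, the strict part of Proposition~\ref{prop:order} forces $\bar q=q_*$. Hence
\begin{equation}\label{eq:alpha}
q_k\to q_*\qquad(k\to-\infty).
\end{equation}

If no side is frozen, the same argument with $m_k$ shows that $q_k\to bq_*$, where $b=\inf_{l,t}q_l(t)/q_*(t)$. So $b=1$, and $q_k=q_*$ for all $k$.

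If the right side is frozen, then $\beta\leqslant1$, and by (\ref{eq:minimal}) it suffices to show that $\beta=1$. Suppose that $\beta<1$, and let $1<\theta<\min(1/\beta,1/\gamma')$. Put $\Lambda_k(\theta):=\log\E[e^{\theta Q_k(\xi)}]$, which is finite by (P3). By (\ref{eq:alpha}) and Fatou's lemma, $\Lambda_k(\theta)\to\infty$ as $k\to-\infty$. Thus the tilted law $\pi_k$, with density $e^{\theta x-\Lambda_k(\theta)}$ relative to the law of $Q_k(\xi)$, escapes to $+\infty$. Singling out the largest input, we have
$$
e^{\Lambda_{k+1}(\theta)-\Lambda_k(\theta)}=n\,\E\big[e^{\theta R(\mathbf{X}')}\,\pi_k\big((\max\mathbf{X}',\infty)\big)\big],\qquad X'_i=Q_k(\xi_i).
$$
If $Q_*$ is the quantile map of $q_*$, then $Q_k^+\leqslant Q_*^++C$. Since $\theta\gamma'<1$, dominated convergence gives
$$
\Lambda_{k+1}(\theta)-\Lambda_k(\theta)\to B(\theta):=\log\big(n\,\E[e^{\theta R(\mathbf{Z}')}]\big),\qquad Z_i'=Q_*(\xi_i).
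$$
So the convex functions $\Lambda_k/|k|$ tend to $-B$ on an interval as $k\to-\infty$. But $B$ is strictly convex, because $R(\mathbf{Z}')$ is not constant. This contradiction proves (i).

(ii) Only the case of two frozen sides is new. The map $S$ preserves even profiles. The constant profile $1$ satisfies $1\leqslant S1$ and $1\leqslant Cq_*$, so $S^k1$ increases to an even fixed point, which we now call $q_*$. Every even $q\in\CC$ satisfies $q\geqslant q(\infty)$. As before, $q\geqslant q(\infty)q_*$ follows for $q$ on a complete even orbit. The choice $q=q_*$ shows that $q_*(\infty)=1$. The proof of (i) now applies to even orbits.

(iii) No side is frozen, so $u_k:=\log(q_k(0)/q_*(0))$ is bounded along a forward orbit. By (i), $M_k(t)-u_k\to0$ for fixed $t$. So (\ref{eq:M}) gives
$$
\limsup_ku_k\leqslant\liminf_ku_k+\sum_{j\geqslant0}\varepsilon(t+j).
$$
Letting $t\to\infty$ shows that $u_k$ converges, and hence so does $\sigma_k/\lambda^k$. The first sufficient condition comes from $\lambda\geqslant n^{-1/2}$. For the second, a frozen right side has $\gamma'<1$ and so $c_{n-1}<c_n$.

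(iv) Let $\mathbf{G}$ be a standard normal vector, $\mathbf{c}=(c_1,\ldots,c_n)$, and $K=\{x_1\leqslant\cdots\leqslant x_n\}$. Then
$$
\E[e^{\theta h(\mathbf{G})}]=n!\,e^{\theta^2\rho^2/2}\Pr[\mathbf{G}+\theta\mathbf{c}\in K].
$$
If $h(\mathbf{G})$ is normal, the logarithm of the last probability is a quadratic polynomial in $\theta$. Suppose that $\mathbf{c}$ is at distance $d>0$ from $K$, with nearest point $\mathbf{c}^*$. As $\theta\to\infty$, a separating half-space shows that the probability is $o(e^{-\theta^2d^2/2})$. The points of $\theta\mathbf{c}^*+K$ within $1/\theta$ of $\theta\mathbf{c}^*$ show that it is at least $\delta\theta^{-n}e^{-\theta^2d^2/2}$. No quadratic polynomial fits both bounds. So $\mathbf{c}\in K$, and likewise $-\mathbf{c}\in K$. Hence all weights are equal.\qed
\end{pf*}

We now allow inputs that are not log-concave. For a signed measure $\pi$ and $\alpha>0$, put $\|\pi\|:=\int(1+|x|^\alpha)\,\mathrm{d}|\pi|$.

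\begin{thm}\label{thm:open}
Suppose that $\lambda>c:=\max(c_1,c_n)$, and let $\alpha>0$ satisfy $nc^\alpha<\lambda^\alpha$. For every log-concave $\nu$ there is $\varepsilon>0$ with the following property. If $\mu$ is any probability law with $\|\mu-\nu\|<\varepsilon$, then $(Y_k-a_k)/b_k\to Z$ in total variation for some constants $a_k$ and $b_k>0$ with $b_{k+1}/b_k\to\lambda$.
\end{thm}

\begin{pf*}{Proof.}
Let $\nu_*$ and $f_*$ be the law and the density of $Z$. Let $S\mu$ be the law of $h(X_1,\ldots,X_n)/\lambda$.

We first show that $T$ produces strict log-concavity near $\nu_*$. If $f$ is smooth, positive, and log-concave, translation equivariance shows that the density $g$ of $Y$ satisfies $(\log g)'(y)=\E[\sum_i(\log f)'(X_{(i)})\mid Y=y]$. Hence, for $y<y'$,
$$
(\log g)'(y')-(\log g)'(y)=\sum_i\int\big(P_i(x,y')-P_i(x,y)\big)(\log f)''(x)\,\mathrm{d}x.
$$
Let $x_0$ lie in the support of the measure $(\log f_*)''$, and let $y_0\neq x_0$. By Lemma~\ref{lem:efron}, there is $\kappa>0$ such that $(\log g)''\leqslant-\kappa$ near $y_0$ for all such $f$ near $f_*$. By Gaussian smoothing, this holds in the sense of distributions for all log-concave $f$ near $f_*$.

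The case $f=f_*$ shows that $(\log f_*)''$ has support $\R$. So the bound holds near every $y_0$, and hence on any fixed compact interval. There $g$ is also bounded below and $g'$ is bounded. Consequently, if $\nu$ is log-concave and near $\nu_*$, then $S\nu$ stays log-concave when we add to its density a function of integral zero, supported in a fixed compact interval and small in $C^2$.

Next we linearize. Let $K_x$ be the law of $h(x,\mathbf{Z}')/\lambda$, where $\mathbf{Z}'$ consists of $n-1$ copies of $Z$. The map $S$ comes from a multilinear map that is bounded for $\|\cdot\|$. So, for $\mu,\nu$ near $\nu_*$ and $\pi=\mu-\nu$,
$$
\Big\|S\mu-S\nu-n\int K_x\,\pi(\mathrm{d}x)\Big\|\leqslant C_\alpha\|\pi\|\big(\|\mu-\nu_*\|+\|\nu-\nu_*\|\big).
$$
Each $K_x$ is absolutely continuous. Since $h(x,\mathbf{Z}')=x+h(0,\mathbf{Z}'-(x,\ldots,x))$, the map $x\mapsto K_x$ is norm continuous. Moreover,
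$$
\limsup_{|x|\to\infty}\frac{n\|K_x\|}{1+|x|^\alpha}=n(c/\lambda)^\alpha<1.
$$
Hence there are $\vartheta<1$ and smooth, compactly supported probability densities $\varphi_x$, finitely many in all, such that
$$
n\|K_x-\varphi_x\|\leqslant\vartheta(1+|x|^\alpha)\qquad(x\in\R).
$$
Indeed, one fixed density serves for large $|x|$, and compactness handles the rest.

Let $\nu$ be log-concave and near $\nu_*$, and let $\|\pi\|$ be small. Then
$$
\nu':=S\nu+n\int\varphi_x\,\pi(\mathrm{d}x)
$$
is a log-concave probability law, and $\|S\mu-\nu'\|\leqslant(\vartheta+o(1))\|\pi\|$. Apply to both $S\mu$ and $\nu'$ the affine map that centers $\nu'$ and gives it unit variance. This map is close to the identity, so it multiplies norms by at most $1+o(1)$.

Repeating this step produces pairs $(\mu_k,\nu_k)$. As long as $\nu_k$ stays in a small neighborhood $\mathcal{U}$ of $\nu_*$, the norm $\|\mu_k-\nu_k\|$ decreases geometrically.

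Let $\hat T$ be the map induced by $T$ on the compact space of centered log-concave laws with unit variance. The distance from $\nu_{k+1}$ to $\hat T\nu_k$ tends to zero with $\|\mu_k-\nu_k\|$. The map $\hat T$ is continuous, and its iterates converge uniformly to $\nu_*$ by Theorem~\ref{thm:main}. Compare $(\nu_k)$ with exact orbits over blocks of a fixed length. This shows that $\nu_k$ stays in $\mathcal{U}$ and tends to $\nu_*$, provided that $\nu_0$ is close enough to $\nu_*$ and $\|\mu_0-\nu_0\|$ is small enough. Then $\mu_k\to\nu_*$, and the affine corrections tend to the identity.

Finally, any log-concave $\nu$ is brought close to $\nu_*$ by finitely many steps, each of which is continuous for $\|\cdot\|$.\qed
\end{pf*}

\begin{rem}
For the arithmetic mean, the moment condition reads $\alpha>2$. If $c_1=c_n=0$, every $\alpha>0$ is allowed.
\end{rem}

\section{Freezing and oscillation}

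We first show that frozen sides occur, and that the exception in Theorem~\ref{thm:main}(i) cannot be removed.

\begin{thm}\label{thm:freeze}
Fix $0<c<1$ and let $h(\mathbf{x})=(1-c)x_{(1)}+c\,x_{(n)}$. For all large $n$ we have $\lambda=\max(c,1-c)$. If $c=\frac12$ and $n$ is large, (\ref{eq:fix}) has a continuum of log-concave solutions with unit variance.
\end{thm}

\begin{pf*}{Proof.}
Here $C$ depends only on $c$. Let $K>0$ and $\beta\in[1,2]$. The function $\varphi(p)=p/(1+K\sqrt p)$ is concave. So $I(p)=\min(\varphi(p)/\beta,\varphi(1-p))$ defines $q\in\CC$, and
$$
q(t)\geqslant1+Ke^{-t/2}/\sqrt2,\qquad q(-t)\geqslant\beta\big(1+Ke^{-t/2}/\sqrt2\big)\qquad(t\geqslant0),
$$
with equality for large $t$. We claim that, for $n\geqslant n_0(c,K)$ and $t\geqslant0$,
\begin{equation}\label{eq:super}
Tq(t)\leqslant c(1+Ce^{-t/2}),\qquad Tq(-t)\leqslant(1-c)\beta(1+Ce^{-t/2}).
\end{equation}
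We prove the first bound; the second is its reflection.

Write $\bar F=1-F$ and choose $a,b$ with $\bar F(a)=F(b)=1/n$. Put $M=X_{(n)}-a$, $m=X_{(1)}-b$, and $V=M+c'm$, where $c'=(1-c)/c$. Then $V$ has profile $q_V=Tq/c$.

As $n\to\infty$, the pair $(M,m)$ converges in law to $(G_1,-\beta G_2)$, where $G_1,G_2$ are independent Gumbel variables. The convergence is uniform in $\beta$, and the limit does not involve $K$. So, for large $n$, both $q_V(0)$ and the absolute value of the median of $V$ are at most $C$. Also $\E[e^{3c'm}]\leqslant C$, because $m$ is log-concave and its limit has a superexponential right tail.

Let $H(x)=\Pr[M>x\mid m]$ and $U=\bar F(X_{(1)})$. For $x>0$ and large $n$, we have $n\bar F(a+x)\leqslant2e^{-x}$, and the hazard rate $f/\bar F$ at $a+x$ is at least $1-e^{-x/2}$. Put $v=\bar F(a+x)/U$. If $v<1$, then $H=1-(1-v)^{n-1}$, and hence
$$
H(x)+H'(x)\leqslant nv\,(nv+e^{-x/2})\leqslant6\,U^{-2}e^{-3x/2}.
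$$
The resulting bound is trivial if $v\geqslant1$ or $x\leqslant0$. Let $g$ and $\bar G$ be the density and the tail function of $V$. Since $U$ has density $nu^{n-1}$, the Cauchy--Schwarz inequality gives
$$
\bar G(y)-g(y)=\E[(H+H')(y-c'm)]\leqslant Ce^{-3y/2}.
$$
By (\ref{eq:one}), $q_V\geqslant1$ on $[0,\infty)$. So $\bar G(y)=\frac12e^{-t}$ implies $y\geqslant t-C$, and then
$$
1-\frac1{q_V(t)}=\frac{\bar G(y)-g(y)}{\bar G(y)}\leqslant Ce^{-t/2}.
$$
As $q_V\leqslant C$, this proves (\ref{eq:super}).

With $K=2C$ we get $Tq\leqslant\max(c,1-c)\,q$. So $\lambda\leqslant\max(c,1-c)$, and equality holds by Theorem~\ref{thm:main}. If $c=\frac12$, the sequence $(2T)^kq$ decreases. By (\ref{eq:one}), it stays above $1$ on $[0,\infty)$ and above $\beta$ on $(-\infty,0]$. Its limit is an eigenprofile with limits $1$ at $+\infty$ and $\beta$ at $-\infty$. Different values of $\beta$ give nonproportional profiles.\qed
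\end{pf*}

Next we show that Theorem~\ref{thm:main} does not extend to all Choquet integrals. The construction uses a lattice polynomial whose rescaled law is close to a two-point law. Ahlberg and Steif \cite{AhlSte17} showed that any limiting shape can be obtained from lattice polynomials.

\begin{thm}\label{thm:osc}
There are lattice polynomials $p_1,p_2$ such that, for $h=\frac12(p_1+p_2)$ and uniform inputs, no sequence $(Y_k-a_k)/b_k$ with $b_k>0$ has a nondegenerate limit law.
\end{thm}

\begin{pf*}{Proof.}
Let $\kappa$ and then $m$ be large integers. We use three disjoint groups of variables. Let $p_2$ be the order statistic of rank $m^2$ among $4m^2$ variables. Let $A,B$ be those of ranks $m^4-\kappa m^3$ and $m^4+\kappa m^3$ among $2m^4$ variables. With two more variables, put
$$
p_1:=A\vee\big((x_1\vee x_2)\wedge B\big).
$$
For an input density $f$, let $\Psi(f):=I(\frac14)/I(\frac12)$. This ratio is invariant under increasing affine maps.

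Suppose that $f$ is positive and continuous near these two quantiles, and let $m\to\infty$. Then $p_2$ is asymptotically normal with standard deviation $s=\sqrt3/(8mI(\frac14))$. Up to $o(1/m)$, the variable $p_1$ takes two values at distance $\kappa/(mI(\frac12))$, with limiting probabilities $\frac14$ and $\frac34$. So $2h/s$, suitably translated, converges to the law $\frac14N(0,1)+\frac34N(z,1)$, where
$$
z=\kappa'\Psi(f),\qquad\kappa':=8\kappa/\sqrt3.
$$
Call its density $f_z$.

The function $z\mapsto\Psi(f_z)$ is continuous and positive. It is $O(e^{-z^2/9})$ as $z\to\infty$, since the lower quartile of $f_z$ is $z/2+o(1)$. Choose $0<a<1<b$ with $a<\Psi(f_z)<b$ for $z\in J_0:=[0,1]$, and put $J_1:=[\kappa'a,\kappa'b]$. Fix $\kappa$ so large that $J_0\cap J_1=\varnothing$ and $\kappa'\Psi(f_z)<\frac12$ for $z\in J_1$.

Let $\mathcal{F}_j$ be the set of densities $f\leqslant1$ that are $D$-Lipschitz, have first absolute moment at most $D$, and satisfy $\|f-f_z\|_\infty\leqslant\eta$ for some $z\in J_j$. These sets are compact in $L^1$. By Scheff\'e's lemma, we can fix $\eta$ and $d>0$, independently of $D$, so that each such $f$ is at least $d$ near both quantiles and
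\begin{equation}\label{eq:swap}
\kappa'\Psi(\mathcal{F}_0)\subseteq J_1,\qquad\kappa'\Psi(\mathcal{F}_1)\subseteq J_0.
\end{equation}

For fixed $D$, the convergence above is uniform over $\mathcal{F}_0\cup\mathcal{F}_1$. First absolute moments converge too, by the bound $|F^{-1}(u)|\leqslant D/\min(u,1-u)$ and the exponential concentration of beta variables.

The density of $p_2$ is $w(F)f$, where the beta density $w$ satisfies $w\leqslant Cm$ and $|w'|\leqslant Cm^2$ with an absolute constant $C$. So the density of $p_2/s$ has Lipschitz constant at most $Cd^{-2}(1+D/m)$. By independence, so does that of $2h/s$. Hence the densities converge uniformly.

Fix $D$ large and then $m$ large. By (\ref{eq:swap}), one step followed by normalization maps $\mathcal{F}_0$ into $\mathcal{F}_1$ and $\mathcal{F}_1$ into $\mathcal{F}_0$. The same estimates show that it maps the uniform density, for which $\Psi=1$, into $\mathcal{F}_1$.

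By the convergence of types theorem, a nondegenerate limit law would be an increasing affine image of an element of $\mathcal{F}_0$ and also of an element of $\mathcal{F}_1$. This contradicts (\ref{eq:swap}).\qed
\end{pf*}

\section{Application to multistage aggregation}

Large panels are often aggregated in stages, with the same rule applied to small groups at each stage. For an ordered weighted average outside the case $\lambda=c_1=c_n$, Theorem~\ref{thm:main} shows that the choice of a log-concave prior for the scores does not affect the limiting shape of the result or its geometric rate of concentration. Both can therefore be studied with the uniform prior of \cite{MarKoj08}.

\begin{exmp}
In each group of five scores, discard the highest and the lowest and average the rest:
$$
h(\mathbf{x})=\tfrac13\big(x_{(2)}+x_{(3)}+x_{(4)}\big).
$$
Here $c_1=c_5=0$ and $5^{-1/2}\leqslant\lambda\leqslant3^{-1/2}$. With $N=5^k$ uniform scores, Theorem~\ref{thm:main} provides $b>0$ such that
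$$
bN^{\omega}\big(Y_k-\tfrac12\big)\to Z,\qquad\omega=\frac{\log(1/\lambda)}{\log5}\in[0.34,\,0.5],
$$
where $Z$ is symmetric, log-concave, and not normal. The same $\omega$ and $Z$ arise from normal or exponential scores. By Theorem~\ref{thm:open} with $\alpha=\frac12$, the limit is still $Z$, under a suitable normalization, if each score is independently replaced by a Cauchy variable with a sufficiently small fixed probability.
\end{exmp}

\begin{thebibliography}{99}

\bibitem{AhlSte17} D.~Ahlberg and J.~E. Steif, Scaling limits for the threshold window: when does a monotone Boolean function flip its outcome?, {\em Ann. Inst. Henri Poincar\'e Probab. Stat.} 53 (2017) 2135--2161.

\bibitem{AliDevNei05} T.~Ali Khan, L.~Devroye, and R.~Neininger, A limit law for the root value of minimax trees, {\em Electron. Commun. Probab.} 10 (2005) 273--281.

\bibitem{Bob96} S.~Bobkov, Extremal properties of half-spaces for log-concave distributions, {\em Ann. Probab.} 24 (1996) 35--48.

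\bibitem{BobLed97} S.~Bobkov and M.~Ledoux, Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution, {\em Probab. Theory Related Fields} 107 (1997) 383--400.

\bibitem{CulSam10} M.~Cule and R.~Samworth, Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density, {\em Electron. J. Stat.} 4 (2010) 254--270.

\bibitem{DerGri89} B.~Derrida and R.~B. Griffiths, Directed polymers on disordered hierarchical lattices, {\em Europhys. Lett.} 8 (1989) 111--116.

\bibitem{Efr65} B.~Efron, Increasing properties of P\'olya frequency functions, {\em Ann. Math. Statist.} 36 (1965) 272--279.

\bibitem{Gol04} L.~Goldstein, Normal approximation for hierarchical structures, {\em Ann. Appl. Probab.} 14 (2004) 1950--1969.

\bibitem{KojMar09} I.~Kojadinovic and J.-L. Marichal, On the moments and distribution of discrete Choquet integrals from continuous distributions, {\em J. Comput. Appl. Math.} 230 (2009) 83--94.

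\bibitem{LemNus12} B.~Lemmens and R.~Nussbaum, {\em Nonlinear Perron--Frobenius Theory}, Cambridge University Press, 2012.

\bibitem{LewTho81} T.~Lewis and J.~W. Thompson, Dispersive distributions, and the connection between dispersivity and strong unimodality, {\em J. Appl. Probab.} 18 (1981) 76--90.

\bibitem{LiRog99} D.~Li and T.~D. Rogers, Asymptotic behavior for iterated functions of random variables, {\em Ann. Appl. Probab.} 9 (1999) 1175--1201.

\bibitem{MarKoj08} J.-L. Marichal and I.~Kojadinovic, Distribution functions of linear combinations of lattice polynomials from the uniform distribution, {\em Statist. Probab. Lett.} 78 (2008) 985--991.

\bibitem{MonGar08} C.~Monthus and T.~Garel, Disorder-dominated phases of random systems: relations between tails exponents and scaling exponents, arXiv:0710.2198.

\bibitem{Pre73} A.~Pr\'ekopa, On logarithmic concave measures and functions, {\em Acta Sci. Math. (Szeged)} 34 (1973) 335--343.

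\bibitem{RouBas90} P.~J. Rousseeuw and G.~W. Bassett, The remedian: a robust averaging method for large data sets, {\em J. Amer. Statist. Assoc.} 85 (1990) 97--104.

\bibitem{ShaSha07} M.~Shaked and J.~G. Shanthikumar, {\em Stochastic Orders}, Springer, 2007.

\bibitem{WehWoo01} J.~Wehr and J.-M. Woo, Central limit theorems for nonlinear hierarchical sequences of random variables, {\em J. Statist. Phys.} 104 (2001) 777--797.

\bibitem{Yag88} R.~R. Yager, On ordered weighted averaging aggregation operators in multicriteria decision making, {\em IEEE Trans. Systems Man Cybernet.} 18 (1988) 183--190.

\end{thebibliography}

\end{document}
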